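\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\E}{\textit{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sech}{sech}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\BD}{\mathrm{BD}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title[Efficiency of the Point Process Sampler]{Dimension-Free Efficiency Bounds for the Temporal Point Process Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The point process sampler of Stewart and Sahani replaces the exponential lifetimes of a birth-death sampler by a window of fixed length, and was conjectured always to have the larger effective sample size. We determine how much can be gained and, for binary targets, how much can be lost. For every target with finite mean, no base intensity, whether oscillatory or history-dependent, brings an asymptotic variance below half its birth-death value. For a constant base intensity and any positive distribution on \(\{0,1\}^d\) whose log-density has discrete Hessian of operator norm at most \(w\), the asymptotic covariance matrix of the counts is at most \(\frac12+\frac5{12}(e^w-1)^2\) times its birth-death counterpart. This bound involves neither the dimension, the biases nor any mixing assumption, and \(\frac5{12}\) cannot be lowered below \(\frac16\). The conjecture thus holds for all such targets when \(w\leq\log2\), whereas for each \(w>\log4\) it fails for some two-unit Boltzmann machine. For constant base intensity and finite support, we also transfer spectral gaps under an operator-norm condition on the rates, and entropy decay on bounded-degree graphs with bounded rates. As an application, the two effective sample sizes on large Sherrington-Kirkpatrick models are, with high probability, within a constant factor at each fixed temperature.
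\end{abstract}

\maketitle

\section{Introduction}

Local samplers for discrete distributions spend much of their time undoing their own moves. One way to discourage this is to make every move persist for a fixed time. \cite{buesing2011} used this device to show that spiking neurons can sample from Boltzmann machines. \cite{stewart2026} extended it to every count distribution with downward-closed support, and allowed a base intensity that may oscillate or depend on the past. Their sampler is a birth-death process in which each point lives for exactly one window. Across 63 targets they measured an effective sample size between 1.4 and 2.0 times that of the usual birth-death sampler. They attributed the gain to a form of momentum, conjectured that it is present for every target, and asked what a well-designed base intensity could add.

Here, we settle the conjecture and bound the value of any such design. The largest observed gain turns out to be a universal ceiling: no base intensity improves on the birth-death sampler by more than a factor of two. In the other direction, our main theorem shows that for positive binary targets and constant base intensity, the asymptotic covariance matrices of the two samplers satisfy
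\begin{equation*}
\tfrac12\,\Sigma_{\BD}\preceq\Sigma_{\PP}\preceq\bigl(\tfrac12+\tfrac5{12}[e^w-1]^2\bigr)\Sigma_{\BD}\,.
\end{equation*}
For a Boltzmann machine, \(w\) is the operator norm of the weight matrix. The term \([e^w-1]^2\) has the correct worst-case order for every \(w\). The conjecture is therefore true under weak coupling in every dimension, but false in general, by an unbounded factor, already for two units. We also give comparisons for arbitrary observables and finite supports, together with rates of convergence to equilibrium.

The only general rate that we know of for this sampler is a Doeblin bound in the revised version of \cite{stewart2026}, whose constant is exponentially small in the total intensity. In queueing theory, heavy-traffic approximations for loss systems suggest a factor of two between deterministic and exponential service \citep{srikant1996}, whilst numerical work shows that regular service can increase peak blocking under time-varying arrivals \citep{davis1995}.

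The closest rigorous work concerns scan order, since the point process and birth-death samplers are continuum limits of systematic-scan and random-scan Gibbs samplers. \cite{greenwood1998} obtained a factor of two between those scans from an information bound, and our lower bound adapts their idea. \cite{andrieu2016} proved that systematic scan is preferable when there are two blocks. General comparisons lose factors polynomial in the number of blocks \citep{gaitonde2024,kwon2026}, and so give nothing in the continuum limit. Our upper bound instead uses a decomposition into forward and backward martingales, in the spirit of \cite{lyons1988}, to reduce the problem to second differences of a solution of the birth-death Poisson equation. The Bochner identity of \cite{boudou2006} controls these when the rates are bounded. The main new step is an estimate in which the rates do not appear. It is needed for dense spin glasses, whose largest rate grows with the dimension.

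\section{Preliminaries}

The target is \(\pi(y)=f(y)/(Z\prod_i y_i!)\), with downward-closed support \(R\subseteq\mathbb{Z}_{\geq0}^d\) containing the standard basis vectors \(e_1,\dots,e_d\). We assume throughout that it has finite mean. Expectations of functions on \(R\) are taken at \(Y\sim\pi\). For \(y\in R\), let \(\lambda_i(y)=f(y+e_i)/f(y)\) and \(\lambda_{ij}(y)=f(y+e_i+e_j)/f(y)\). Then
\begin{equation}\label{eqn:shift}
\E(Y_i\,\varphi[Y-e_i])=\E(\lambda_i\varphi)\,.
\end{equation}
The birth-death sampler jumps from \(y\) to \(y+e_i\) at rate \(\lambda_i(y)\), and to \(y-e_i\) at rate \(y_i\).

For the point process sampler we scale the window to unit length. Let \(Q(t)\) be the configuration of points in \((t-1,t]\), each labelled by its component, and let \(S(t)\) be its count vector. Take any function \(g\) on configurations that is admissible in the sense of \cite{stewart2026}. Thus \(g\) is non-negative, left-continuous and \(1\)-periodic in each point, integrates to one over the point locations for each count vector, and has downward-closed support. Points arrive on component \(i\) with conditional intensity
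\begin{equation*}
\lambda_i^*(t)=\lambda_i(S[t-])\,\eta_i^*(t)\,,\qquad \eta_i^*(t)=\frac{g(Q[t-]\cup\{(i,t)\})}{g(Q[t-])}\,,
\end{equation*}
where \(\eta^*\) is the base intensity. The proof of their Theorem 1 shows that the window law with Janossy densities \(fg/Z\) is preserved in time. Unless stated otherwise, we run every sampler in equilibrium, so that \(S(t)\sim\pi\). Averaging \(\lambda_i^*\) against these densities cancels both denominators, and the normalization of \(g\) gives, for \(\varphi\geq0\),
\begin{equation}\label{eqn:flux}
\E\int_t^{t+1}\varphi(S[s-])\lambda_i^*(s)\dd s=\E(\lambda_i\varphi)\,.
\end{equation}
In particular, all of these samplers jump at the same mean rate.

We call the case \(g\equiv1\) the \textit{plain} sampler. Its state \(X(t)\) lists the component and remaining lifetime of each point in the window. Under its equilibrium law \(\mu\), the remaining lifetimes are independent and uniform given the counts. For finite \(R\), the Janossy density of all its points in \((-1,T]\) is
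\begin{equation*}
\frac{f(S[0])}{Z}\prod_{\text{arrivals }(i,t),\ t\in(0,T]}\lambda_i(S[t-])\,\exp\Biggl(-\int_0^T\sum_i\lambda_i(S[t])\dd t\Biggr)\,.
\end{equation*}
By telescoping, \(f(S[0])\) times the product equals \(f(S[T])\) times the product of \(\lambda_i(S[t])\) over departures. The law is therefore invariant under reflecting each point from \(t\) to \(T-1-t\), which reverses time and exchanges arrivals with departures. This is the reversibility found by \cite{stewart2026}.

For \(h\in L^2(\pi)\), the asymptotic variance is
\begin{equation*}
\sigma^2(h)=\liminf_{T\uparrow\infty}\frac1T\var\int_0^Th(S[t])\dd t\,.
\end{equation*}
The subscripts \(g\), \(\PP\) and \(\BD\) indicate the general, plain and birth-death samplers. When \(R\) is finite, the last two satisfy a Doeblin condition at the empty state, so their limits exist and \(c^\top\Sigma c=\sigma^2(y\mapsto c^\top y)\) defines matrices \(\Sigma_{\PP}\) and \(\Sigma_{\BD}\). As the jump rates agree, the ratio of multivariate effective sample sizes \citep{vats2019}, per jump or per unit time, is
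\begin{equation*}
\Gamma=\frac{\textsc{ess}_{\PP}}{\textsc{ess}_{\BD}}=\biggl(\frac{\det\Sigma_{\BD}}{\det\Sigma_{\PP}}\biggr)^{1/d}\,.
\end{equation*}
The conjecture states that \(\Gamma>1\).

Finally, write \(\nabla_iu(y)=u(y+e_i)-u(y)\), extending \(u\) by zero outside \(R\), and set
\begin{equation*}
\Vert\nabla u\Vert^2=\sum_i\E(\lambda_i[\nabla_iu]^2)\,,\qquad\Vert\nabla^2u\Vert^2=\sum_{i,j}\E(\lambda_{ij}[\nabla_i\nabla_ju]^2)\,.
\end{equation*}
The birth-death generator is \(-H\), where \(H=\sum_iL_i\) and \(L_iu(y)=y_i\nabla_iu(y-e_i)-\lambda_i(y)\nabla_iu(y)\). By \eqref{eqn:shift}, \(\E(\varphi L_iu)=\E(\lambda_i\nabla_i\varphi\nabla_iu)\). The variational formula for reversible chains \citep{kipnis1986} reads
\begin{equation}\label{eqn:kv}
\sigma_{\BD}^2(h)=2\sup_u\frac{\cov(h,u)^2}{\Vert\nabla u\Vert^2}\,.
\end{equation}
Finitely supported non-constant \(u\) suffice here, by truncation, because \(\sum_i\E(\lambda_i)<\infty\). For finite \(R\), the supremum is attained when \(Hu=h-\E(h)\), and then \(\sigma_{\BD}^2(h)=2\Vert\nabla u\Vert^2\).

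\section{Efficiency of the point process sampler}

When \(R=\{0,1\}^d\), let \(\partial_i\varphi(y)\) be the value of \(\varphi\) with \(y_i\) set to \(1\), minus its value with \(y_i\) set to \(0\). Define the discrete Hessian and the \textit{coupling strength} by
\begin{equation*}
W_{ij}(y)=\partial_i\partial_j\log f(y)\,,\qquad w=\max_y\Vert W(y)\Vert_{\mathrm{op}}\,.
\end{equation*}
The diagonal of \(W(y)\) vanishes. For a Boltzmann machine \(f(y)=\exp(y^\top Wy/2+b^\top y)\), with \(W\) symmetric and zero on the diagonal, \(W(y)\) is the weight matrix and \(w\) does not depend on \(b\).

\begin{theorem}\label{thm:main}
\hfill
\begin{enumerate}
\item[(a)] For every target with finite mean, every admissible \(g\) and every \(h\in L^2(\pi)\),
\begin{equation*}
\sigma_g^2(h)\geq\tfrac12\sigma_{\BD}^2(h)\,.
\end{equation*}
\item[(b)] For every target with support \(\{0,1\}^d\) and coupling strength \(w\),
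\begin{equation*}
\Sigma_{\PP}\preceq\bigl(\tfrac12+\tfrac5{12}[e^w-1]^2\bigr)\Sigma_{\BD}\,.
\end{equation*}
In particular, \(\Gamma\geq12/11\) whenever \(w\leq\log2\).
\item[(c)] There is no \(w>0\) for which \(5/12\) can be replaced by a number below \(1/6\). For each \(w>\log4\), some two-unit Boltzmann machine of coupling strength \(w\) has \(\Gamma<1\). The infimum of \(\Gamma\) over all two-unit Boltzmann machines is zero.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we tilt the target and apply the Cram\'er-Rao argument. Fix a finitely supported non-constant \(u\), and consider the equilibrium sampler for \(fe^{\theta u}\) with the same \(g\). Let \(N_i\) count the arrivals on component \(i\). The likelihood ratio of the tilted sampler up to time \(T\) is
\begin{equation*}
\mathcal{L}_\theta=\frac{e^{\theta u(S[0])}}{\E(e^{\theta u})}\exp\Biggl(\sum_i\int_0^T\theta\nabla_iu\dd N_i-\sum_i\int_0^T(e^{\theta\nabla_iu}-1)\lambda_i^*\dd t\Biggr)\,,
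\end{equation*}
with \(\nabla_iu\) evaluated at \(S(t-)\). Choose \(n\) so that \(\nabla u\) vanishes at all states with more than \(n\) points. At most \(n+1\) arrivals in a unit interval can find \(n\) or fewer points present. The number \(K\) of such arrivals in \((0,T]\) is therefore bounded. If \(\hat K\) is its compensator, the exponential supermartingale gives \(\E\exp([1-e^{-s}]\hat K-sK)\leq1\) for \(s>0\). Hence \(\E\exp(c\hat K)<\infty\) for every \(c<1\), and \(\mathcal{L}_\theta\) is differentiable in \(L^2\) at \(\theta=0\), with derivative
\begin{equation*}
U=u(S[0])-\E(u)+\sum_i\int_0^T\nabla_iu(S[t-])(\mathrm{d}N_i-\lambda_i^*\dd t)\,.
\end{equation*}
This has mean zero and, by \eqref{eqn:flux}, variance at most \(\var(u)+\lceil T\rceil\Vert\nabla u\Vert^2\). The tilted sampler is exact for its own target, so
\begin{equation*}
\E\biggl(\mathcal{L}_\theta\int_0^Th(S[t])\dd t\biggr)=T\,\frac{\E(he^{\theta u})}{\E(e^{\theta u})}\,.
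\end{equation*}
Differentiation shows that the covariance of \(U\) with the time integral is \(T\cov(h,u)\). The Cauchy-Schwarz inequality then gives \(\sigma_g^2(h)\geq\cov(h,u)^2/\Vert\nabla u\Vert^2\), and (a) follows from \eqref{eqn:kv}.

For the remaining parts, we bound the amount by which the plain sampler exceeds this limit.

\begin{lemma}\label{lem:martingale}
Suppose \(R\) is finite and \(Hu=h-\E(h)\). Then
\begin{equation*}
\sigma_{\PP}^2(h)\leq\Vert\nabla u\Vert^2+\tfrac13\Vert\nabla^2u\Vert^2\,,
\end{equation*}
with equality when \(d=1\) and \(R=\{0,1,2\}\).
\end{lemma}

The second term can be controlled without reference to the rates. For \(R=\{0,1\}^d\), put \(x_{ij}=\lvert W_{ij}(y)\rvert/2\) and
\begin{equation*}
w_0=\max_{y,i,j}2x_{ij}\,,\qquad w_1=\max_{y,i}\sum_j\sinh^2x_{ij}\,,\qquad w_2=\frac w2+\max_{y,i}\sum_j\Bigl(\sinh x_{ij}-x_{ij}+\frac{x_{ij}^2}2\Bigr)\,.
\end{equation*}

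\begin{lemma}\label{lem:hessian}
Suppose \(R=\{0,1\}^d\), \(h\) is linear and \(Hu=h-\E(h)\). Then
\begin{equation*}
\Vert\nabla^2u\Vert^2\leq e^{w_0}\bigl(8w_1+\tfrac12w_2^2\bigr)\Vert\nabla u\Vert^2\leq\tfrac52(e^w-1)^2\Vert\nabla u\Vert^2\,.
\end{equation*}
\end{lemma}

The lemmas are proved in Appendices \ref{app:martingale} and \ref{app:hessian}. As \(\sigma_{\BD}^2(h)=2\Vert\nabla u\Vert^2\), together they give (b).

For (c), take \(f(0,0)=1\), \(f(1,0)=f(0,1)=z\) and \(f(1,1)=z^2e^w\), where \(z>0\). Under either sampler, the total count evolves as the corresponding sampler on \(\{0,1,2\}\) with birth rates \(\lambda(0)=2z\) and \(\lambda(1)=ze^w\). Its normalizing constant is \(Z=1+2z+z^2e^w\) and its mean is \(2z(1+ze^w)/Z\). With \(h\) the total count, evaluating \(Hu=h-\E(h)\) at \(0\) and at \(2\) yields
\begin{equation*}
\nabla u(0)=(1+ze^w)/Z\,,\qquad\nabla u(1)=(1+z)/Z\,.
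\end{equation*}
The equality case of Lemma \ref{lem:martingale} now gives the exact ratio
\begin{equation}\label{eqn:exact}
\varrho=\frac{\sigma_{\PP}^2(h)}{\sigma_{\BD}^2(h)}=\frac12+\frac{(e^w-1)^2}{6}\cdot\frac{z^3e^w}{(1+ze^w)^2+ze^w(1+z)^2}\,.
\end{equation}
This tends to \(1/2+(e^w-1)^2/6\) as \(z\uparrow\infty\), which proves the first claim. By symmetry, both covariance matrices have eigenvectors \((1,1)\) and \((1,-1)\). The ratio of their eigenvalues is \(\varrho\) in the first direction and, by (a), at least \(1/2\) in the second. Therefore \(\Gamma^2\leq2/\varrho\). The limit of \(\varrho\) exceeds \(2\) when \(w>\log4\), and is unbounded in \(w\).
\end{proof}

Parts (a) and (b) also limit the benefit of designing \(\eta^*\). For a positive binary target, no base intensity reduces the asymptotic variance of a linear observable, relative to the plain sampler, by a factor greater than \(1+\frac56(e^w-1)^2\). Two simple cases illustrate the extremes.

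\begin{example}[Independent Units]
If \(\pi\) is a product of non-degenerate Bernoulli distributions, then \(w=0\), so \(\Sigma_{\PP}=\Sigma_{\BD}/2\) and \(\Gamma=2\). The constant in (a) is thus attained, and the constant base intensity is optimal for estimating the mean.
\end{example}

\begin{example}[Two Spins Without a Field]\label{exa:spins}
Let two spins \(\sigma_i=2y_i-1\) have probabilities proportional to \(\exp(\beta\sigma_1\sigma_2)\), where \(\beta>0\). Then \(z=e^{-2\beta}\) and \(w=4\beta\), and \eqref{eqn:exact} becomes
\begin{equation*}
\varrho=\frac12+\frac{(e^{2\beta}-1)^2}{6(e^{2\beta}+1)}\,.
\end{equation*}
Hence \(\Gamma<1\) for all \(\beta\geq5/4\). Intuitively, a point that leaves the state \((1,1)\) is replaced almost at once, so the spacing between the two points barely changes from one window to the next. The other mode is reached only after this spacing has diffused to nearly zero.
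\end{example}

\section{Further properties of the plain sampler}

Throughout this section \(R\) is finite.

\subsection{General observables and supports}

A comparison free of the rates holds for every observable if we allow an additional multiple of its variance. It also extends to bounded counts. The two propositions of this subsection are proved in Appendix \ref{app:general}.

\begin{proposition}\label{pro:box}
Let \(R=\prod_i\{0,\dots,n_i\}\) with \(1\leq n_i\leq n\), and let each \(\lambda_i(y)\) be non-increasing in \(y_i\). Suppose that for every \(y\in R\), the matrix indexed by \(\{i:y_i\geq1\}\) with zero diagonal and off-diagonal entries \(\nabla_i\nabla_j\log f(y-e_i-e_j)\) has operator norm at most \(w\). Then, for every \(h\),
\begin{equation*}
\sigma_{\PP}^2(h)\leq e^w\var(h)+ne^{2w}\sigma_{\BD}^2(h)\,.
\end{equation*}
\end{proposition}

Every positive binary target qualifies, with \(n=1\) and \(w\) its coupling strength. So does the stochastic neural network of \cite{stewart2026} with its counts truncated at \(n\), provided that its self-weights are at most \(e^{a_0}(e^{a_1}-1)\) in their notation.

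For arbitrary supports, including hard constraints, we use a parameter that does involve the rates. Let \(A(y)\) be the symmetric matrix indexed by \(\{i:\lambda_i(y)>0\}\) with
\begin{equation*}
A_{ij}=\frac{\lambda_{ij}-\lambda_i\lambda_j}{(\lambda_i\lambda_j)^{1/2}}\,,\qquad\text{and set}\qquad a=\max_y\Vert A(y)\Vert_{\mathrm{op}}\,.
\end{equation*}
For example, the hard-core model of fugacity \(z\) on a graph of maximum degree \(\Delta\) has \(a\leq z(\Delta+1)\).

\begin{proposition}\label{pro:curvature}
For every \(h\), we have \(\sigma_{\PP}^2(h)\leq\frac13\var(h)+\frac16(2+a)\sigma_{\BD}^2(h)\). Moreover,
\begin{equation*}
\Sigma_{\PP}\preceq\bigl(\tfrac12+\tfrac a3\bigr)\Sigma_{\BD}\,.
\end{equation*}
\end{proposition}

Thus the conjecture holds whenever \(a<3/2\). Linear growth in \(a\) is unavoidable, since Example \ref{exa:spins} has \(a=e^{2\beta}\) and \(\varrho\sim a/6\) as \(\beta\uparrow\infty\).

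\subsection{Convergence to equilibrium}

Let \(P_t\) be the transition operator of \(X\), and let \(\gamma\) be the spectral gap of the birth-death sampler, so that \(\gamma\var(u)\leq\Vert\nabla u\Vert^2\) for all \(u\). The following result controls the whole state, including the point locations. Its proof is in Appendix \ref{app:gap}.

\begin{proposition}\label{pro:gap}
For every \(F\in L^2(\mu)\),
\begin{equation*}
\var_\mu(P_1F)\leq\frac{a^2}{a^2+2\min(\gamma,1)}\var_\mu(F)\,.
\end{equation*}
\end{proposition}

Here dependence on the rates is necessary, and so is the power \(a^2\). Take a single unit with rate \(z\), for which \(a=z\) and \(\gamma=1+z\). Let \(F=\cos(2\pi r)\), where \(r\) is the remaining lifetime and \(r=0\) in the empty state. Then \(F(X[1])=\cos(2\pi\min[r+\tau,1])\), with \(\tau\) exponential of rate \(z\). Consequently \(\var_\mu(F)-\var_\mu(P_1F)\leq4\pi^2/z^2\), whilst \(\var_\mu(F)\rightarrow1/2\) as \(z\uparrow\infty\).

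For sparse models, relative entropy contracts as well. Write \(\Ent(\varphi)=\E(\varphi\log\varphi)-\E(\varphi)\log\E(\varphi)\), with the analogous conditional notation. The target satisfies \textit{approximate tensorization} with constant \(C\geq1\) if \(\Ent(\varphi)\leq C\sum_i\E\Ent(\varphi\mid Y_{-i})\) for all \(\varphi\geq0\).

\begin{proposition}\label{pro:entropy}
Suppose the components are the vertices of a graph of maximum degree \(\Delta\), and that each \(\lambda_i\) is at most \(\Lambda\) and depends only on the counts at \(i\) and its neighbours. Suppose \(\pi\) satisfies approximate tensorization with constant \(C\), and let \(p=(e^{-\Lambda}/[\Delta+1])^{\Delta+1}\). Then, for every initial law \(\nu\),
\begin{equation*}
D_{\mathrm{KL}}(\nu P_1\;\Vert\;\mu)\leq e^{-p/C}D_{\mathrm{KL}}(\nu\;\Vert\;\mu)\,.
\end{equation*}
From an empty window, the law of \(S(t)\) is within \((\Lambda d/2)^{1/2}e^{-p\lfloor t\rfloor/(2C)}\) of \(\pi\) in total variation.
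\end{proposition}

The proof is in Appendix \ref{app:entropy}. \cite{chen2021} established approximate tensorization, with \(C\) independent of \(d\), for the hard-core model with fixed \(\Delta\geq3\) and fixed fugacity below \((\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta\). Throughout that range, the plain sampler started empty therefore mixes in \(O(\log d)\) windows.

\section{Application: the Sherrington-Kirkpatrick model}

Consider spins \(\sigma_i=2y_i-1\) with probabilities proportional to \(\exp(\beta\sum_{i<j}\zeta_{ij}\sigma_i\sigma_j)\), where the \(\zeta_{ij}\) are independent \(\mathcal{N}(0,1/d)\) variables and \(\beta\geq0\) is fixed. This is one of the families simulated by \cite{stewart2026}. Its discrete Hessian has entries \(W_{ij}=4\beta\zeta_{ij}\).

As \(d\uparrow\infty\), the operator norm of the symmetric matrix \((\zeta_{ij})\) tends to \(2\) \citep{bai1988}. Gaussian and chi-squared tail bounds give \(w_0\rightarrow0\) and \(\max_i\sum_jW_{ij}^2\rightarrow16\beta^2\). Therefore \(w\rightarrow8\beta\), \(w_1\rightarrow4\beta^2\) and \(w_2\rightarrow4\beta+2\beta^2\), all in probability. Theorem \ref{thm:main}(a), Lemma \ref{lem:martingale} and the first inequality of Lemma \ref{lem:hessian} yield
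\begin{equation*}
\frac{6}{3+40\beta^2+8\beta^3+2\beta^4}-o(1)\leq\Gamma\leq2\,,
\end{equation*}
where the error tends to zero in probability. The fraction exceeds one for \(\beta\leq1/4\), so the conjecture holds there with probability tending to one. At every other fixed temperature, including the glassy phase, \(\Gamma\) stays bounded away from zero.

The slowest observables are also comparable. Let \(\tau=\sup_h\sigma^2(h)/\var(h)\) be the largest integrated autocorrelation time. Taking \(h=u=y_1\) in \eqref{eqn:kv} and using spin-flip symmetry gives \(\tau_{\BD}\geq1\). Theorem \ref{thm:main}(a) and Proposition \ref{pro:box} then imply
\begin{equation*}
\tfrac12\tau_{\BD}\leq\tau_{\PP}\leq(2e^{16\beta}+o[1])\,\tau_{\BD}\,.
\end{equation*}

\section{Discussion}

The momentum of the point process sampler is worth at most a factor of two in asymptotic variance. In particular, no base intensity within this family turns diffusive behaviour into ballistic behaviour. For the counts of weakly coupled binary targets, the plain sampler already collects almost all of the available gain. Under strong coupling, the stored point locations can themselves become slow variables. These statements compare samplers per jump, and do not account for differences in the CPU cost of a jump.

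Several questions remain. We have not found the best constant between \(1/6\) and \(5/12\) in Theorem \ref{thm:main}(b), nor the exact coupling strength between \(\log2\) and \(\log4\) at which the conjecture first fails. For large Sherrington-Kirkpatrick models at low temperature, we do not know whether \(\Gamma>1\). Proposition \ref{pro:gap} is not uniform in \(d\) for these models, since \(a\) is at least the largest birth rate. Finally, we do not know whether a history-dependent base intensity can always recover the efficiency that the plain sampler loses under strong coupling.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:martingale}}\label{app:martingale}

\begin{proof}
Let \(x\) be a state with counts \(y\), whose \(k\)th point has component \(i_k\) and remaining lifetime \(r_k\). Call \(s_k=1/2-r_k\) its centred age, and define
\begin{equation*}
\Phi(x)=\sum_ks_k\nabla_{i_k}u(y-e_{i_k})\,,\qquad\xi_j(x)=\sum_ks_k\nabla_{i_k}\nabla_ju(y-e_{i_k})\,.
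\end{equation*}
Between events, \(\Phi\) increases at rate \(\sum_iy_i\nabla_iu(y-e_i)=Hu+\sum_j\lambda_j\nabla_ju\). Adding to \(x\) a point of component \(j\) and centred age \(s\) increases \(\Phi\) by \(s\nabla_ju(y)+\xi_j(x)\). Points arrive with \(s=-1/2\) and depart with \(s=1/2\). If \(\tilde N_j\) counts the departures from component \(j\), it follows that
\begin{equation}\label{eqn:decomposition}
\int_0^THu(S[t])\dd t=\Phi(X[T])-\Phi(X[0])+M^++M^-\,,
\end{equation}
where
\begin{align*}
M^+&=\sum_j\int_0^T\bigl(\tfrac12\nabla_ju-\xi_j\bigr)(X[t-])\,\bigl(\mathrm{d}N_j-\lambda_j(S[t])\dd t\bigr)\,,\\
M^-&=\sum_j\int_0^T\bigl(\tfrac12\nabla_ju+\xi_j\bigr)(X[t])\,\bigl(\mathrm{d}\tilde N_j-\lambda_j(S[t])\dd t\bigr)\,.
\end{align*}

The first of these is a martingale. Given the counts, the centred ages are independent with mean zero and variance \(1/12\). Hence \(\xi_j\) has conditional mean zero and, by \eqref{eqn:shift},
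\begin{equation*}
\sum_j\E_\mu(\lambda_j\xi_j^2)=\frac1{12}\sum_{i,j}\E\bigl(Y_i\lambda_j[Y]\{\nabla_i\nabla_ju[Y-e_i]\}^2\bigr)=\frac1{12}\Vert\nabla^2u\Vert^2\,.
\end{equation*}
The martingale isometry gives \(\E([M^+]^2)=T(\Vert\nabla u\Vert^2/4+\Vert\nabla^2u\Vert^2/12)\). Time reversal exchanges arrivals with departures and changes the sign of every centred age, so \(M^-\) has the same law as \(M^+\). Since \(\Phi\) is bounded, the triangle inequality in \eqref{eqn:decomposition} proves the bound.

For equality on \(\{0,1,2\}\), it suffices to show that \(M^+-M^-\) is bounded uniformly in \(T\). We have
\begin{equation*}
M^+-M^-=\frac{u(S[T])-u(S[0])}2-\sum_{\text{arrivals}}\xi(X[t-])-\sum_{\text{departures}}\xi(X[t])+2\int_0^T\lambda\xi\dd t\,.
\end{equation*}
Only states with exactly one point contribute to the last three terms, and there \(\xi=s\nabla\nabla u(0)\). A stay at count \(2\) begins with an arrival that finds a point of some centred age \(s\), and ends with a departure that leaves a point of centred age \(-s\). The two sums therefore cancel, apart from at most two terms. Over a stay at count \(1\), the integral of \(s\) is the increment of \(s^2/2\). Between consecutive stays, either \(s\) changes sign through count \(2\), or it passes from \(1/2\) to \(-1/2\) through count \(0\). In both cases \(s^2\) is unchanged, so the integral telescopes and is bounded.
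\end{proof}

\subsection{Proof of Lemma \ref{lem:hessian}}\label{app:hessian}

\begin{proof}
Let \(h(y)=c^\top y\), and write
\begin{equation*}
J_i=\partial_iu\,,\quad G_{ij}=\partial_i\partial_ju\,,\quad q_i=e^{\partial_i\log f}\,,\quad p_i=\frac{q_i}{1+q_i}\,,\quad v_i=p_i(1-p_i)\,,\quad\varepsilon_{ij}=e^{W_{ij}}-1\,.
\end{equation*}
None of these depends on \(y_i\), and \(p_i\) and \(v_i\) are the conditional mean and variance of \(Y_i\) given \(Y_{-i}\). In this notation, \(L_iu=(y_i-[1-y_i]q_i)J_i\) and
\begin{equation*}
\Vert\nabla u\Vert^2=\E\sum_iY_iJ_i^2\,,\qquad\Vert\nabla^2u\Vert^2=\E\sum_{i\neq j}Y_iY_jG_{ij}^2\,,\qquad\E(\varphi L_ju)=\E(Y_jJ_j\partial_j\varphi)\,.
\end{equation*}
Applying \(\partial_i\) to \(Hu=h-\E(h)\) shows that
\begin{equation}\label{eqn:rho}
\rho_i\coloneqq\sum_{j\neq i}\partial_iL_ju=c_i-(1+q_i)J_i\,.
\end{equation}
Let \(s^2=\E\sum_iv_i\rho_i^2\). Since \(\E([Y_i-p_i]\rho_i\varphi)=\E(v_i\rho_i\partial_i\varphi)\) for any \(\varphi\), the definition of \(\rho_i\) gives
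\begin{equation}\label{eqn:s}
s^2=\sum_{i\neq j}\E([Y_i-p_i]\rho_iL_ju)=\sum_{i\neq j}\E\bigl(Y_jJ_j\,\partial_j\{[Y_i-p_i]\rho_i\}\bigr)\,.
\end{equation}

Fix \(i\neq j\) and a state with \(y_j=1\), and let primes denote values at \(y-e_j\). Then \(q_i'=q_ie^{-W_{ij}}\) and \(J_i'=J_i-G_{ij}\). As \(c_i\) is constant, \eqref{eqn:rho} yields
\begin{equation*}
\rho_i'-\rho_i=(q_i-q_i')J_i+(1+q_i')G_{ij}=(1+q_i')(G_{ij}+p_i'\varepsilon_{ij}J_i)\,.
\end{equation*}
Consequently,
\begin{equation*}
\partial_j\{(y_i-p_i)\rho_i\}=-(p_i-p_i')\rho_i-(y_i-[1-y_i]q_i')(G_{ij}+p_i'\varepsilon_{ij}J_i)\,.
\end{equation*}
The final factor does not depend on \(y_i\). If \(J_j^1\) is the value of \(J_j\) with \(y_i=1\), then on \(\{Y_j=1\}\),
\begin{equation*}
\E\bigl(J_j\{Y_i-[1-Y_i]q_i'\}\mid Y_{-i}\bigr)=p_iJ_j^1-p_ie^{-W_{ij}}(J_j^1-G_{ij})=p_ie^{-W_{ij}}(G_{ij}+\varepsilon_{ij}J_j^1)\,.
\end{equation*}
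Substituting into \eqref{eqn:s}, we obtain the identity
\begin{equation}\label{eqn:key}
\E\sum_{i\neq j}Y_iY_je^{-W_{ij}}(G_{ij}+p_i'\varepsilon_{ij}J_i)(G_{ij}+\varepsilon_{ij}J_j)=-s^2-\E\sum_{i\neq j}\rho_i(p_i-p_i')Y_jJ_j\,.
\end{equation}

To bound the right-hand side, put \(t_i=(\log q_i)/2\). When \(y_j=1\), we have \(p_i-p_i'=v_i^{1/2}B_{ij}\), where
\begin{equation*}
B_{ij}=\sinh(W_{ij}/2)\sech(t_i-W_{ij}/2)\,.
\end{equation*}
Use this formula to define \(B_{ij}\) for all \(i\) and \(j\). The function \(\sech\) is bounded by one and \(\frac12\)-Lipschitz, so
\begin{equation*}
\bigl\lvert B_{ij}-\tfrac12\sech(t_i)W_{ij}\bigr\rvert\leq\sinh x_{ij}-x_{ij}+\tfrac12x_{ij}^2\,.
\end{equation*}
The matrix with entries \(\sech(t_i)W_{ij}/2\) has operator norm at most \(w/2\). The displayed error bound is symmetric in \(i\) and \(j\), so its largest row sum bounds the operator norm of the error. Hence \(\Vert B\Vert_{\mathrm{op}}\leq w_2\) at every state. By Cauchy-Schwarz, the right-hand side of \eqref{eqn:key} is at most
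\begin{equation*}
-s^2+w_2s\Vert\nabla u\Vert\leq\tfrac14w_2^2\Vert\nabla u\Vert^2\,.
\end{equation*}

On the left-hand side, we use \(2(G+\alpha)(G+\alpha')\geq G^2-\alpha^2-\alpha'^2\), whose two sides differ by \((G+\alpha+\alpha')^2\). Since \(p_i'\leq1\) and \(e^{-W_{ij}}\varepsilon_{ij}^2=4\sinh^2x_{ij}\), this gives
\begin{equation*}
e^{-w_0}\Vert\nabla^2u\Vert^2\leq\E\sum_{i\neq j}4Y_iY_j\sinh^2(x_{ij})(J_i^2+J_j^2)+\tfrac12w_2^2\Vert\nabla u\Vert^2\leq\bigl(8w_1+\tfrac12w_2^2\bigr)\Vert\nabla u\Vert^2\,,
\end{equation*}
which is the first inequality.

For the second, each row of \(W(y)\) has Euclidean norm at most \(w\). The functions \(\sinh^2(x)/x^2\) and \((\sinh x-x)/x^2\) are increasing for \(x>0\), and \(x^2/2\leq\cosh x-1\leq\sinh x\). Therefore
\begin{equation*}
w_0\leq w\,,\qquad w_1\leq\sinh^2(w/2)\,,\qquad w_2\leq\sinh(w/2)+w^2/8\leq2\sinh(w/2)\,.
\end{equation*}
The constant is thus at most \(10e^w\sinh^2(w/2)=\frac52(e^w-1)^2\).
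\end{proof}

\subsection{Proofs of Propositions \ref{pro:box} and \ref{pro:curvature}}\label{app:general}

We first derive the form of the Bochner identity \citep{boudou2006} that we need. Let \(u\) be any function and \(G_{ij}=\nabla_i\nabla_ju\). Whenever \(y+e_i\in R\),
\begin{equation*}
\nabla_iL_ju(y)=\delta_{ij}\nabla_iu(y)+y_jG_{ij}(y-e_j)-\lambda_j(y+e_i)G_{ij}(y)-\nabla_i\lambda_j(y)\nabla_ju(y)\,.
\end{equation*}
Multiply by \(\lambda_i\nabla_iu\) and take expectations. By \eqref{eqn:shift}, the two middle terms combine to \(\E(\lambda_{ij}G_{ij}^2)\), so
\begin{equation}\label{eqn:bochner}
\E(L_iuL_ju)=\E(\lambda_{ij}G_{ij}^2)+\delta_{ij}\E(\lambda_i[\nabla_iu]^2)-\E([\lambda_{ij}-\lambda_i\lambda_j]\nabla_iu\nabla_ju)\,.
\end{equation}
In both proofs we take \(Hu=h-\E(h)\), so that the left-hand sides sum to \(\var(h)\).

\begin{proof}[Proof of Proposition \ref{pro:box}]
Monotonicity gives \(\lambda_{ii}\leq\lambda_i^2\), and so \(\E([L_iu]^2)\geq\E(\lambda_{ii}G_{ii}^2)\). For \(i\neq j\), the quantities \(\lambda_i\lambda_j\) and \(\lambda_{ij}\) vanish together on a box, and otherwise have ratio \(\exp(-\nabla_i\nabla_j\log f)\). We apply \eqref{eqn:shift} twice to move \eqref{eqn:bochner} to the upper corner of each square. Write \(J_i=u(y)-u(y-e_i)\), and let \(G\) and \(W_{ij}\) denote \(\nabla_i\nabla_ju\) and \(\nabla_i\nabla_j\log f\) at \(y-e_i-e_j\). With \(B_{ij}=1-e^{-W_{ij}}\),
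\begin{align*}
\E(L_iuL_ju)&=\E\bigl(Y_iY_j\{G^2-B_{ij}[J_i-G][J_j-G]\}\bigr)\\
&=\E\bigl(Y_iY_j\{e^{-W_{ij}}G^2+B_{ij}G[J_i+J_j]-B_{ij}J_iJ_j\}\bigr)\\
&\geq\E\bigl(Y_iY_j\{\tfrac12e^{-w}G^2-4\sinh^2(W_{ij}/2)[J_i^2+J_j^2]-B_{ij}J_iJ_j\}\bigr)\,.
\end{align*}
Set \(B_{ii}=0\). As \(\lvert B_{ij}-W_{ij}\rvert\leq e^{\lvert W_{ij}\rvert}-1-\lvert W_{ij}\rvert\), the row-sum argument of Appendix \ref{app:hessian} gives \(\Vert B\Vert_{\mathrm{op}}\leq e^w-1\). Summing over \(i\) and \(j\), and using \(Y_i\leq n\) and \(\E\sum_iY_iJ_i^2=\Vert\nabla u\Vert^2\), we find
\begin{equation*}
\tfrac12e^{-w}\Vert\nabla^2u\Vert^2\leq\var(h)+n\bigl(8\sinh^2[w/2]+e^w-1\bigr)\Vert\nabla u\Vert^2\,.
\end{equation*}
Hence \(\Vert\nabla^2u\Vert^2\leq2e^w\var(h)+6n(e^{2w}-1)\Vert\nabla u\Vert^2\), and Lemma \ref{lem:martingale} gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:curvature}]
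After summation over \(i\) and \(j\), the last term of \eqref{eqn:bochner} has absolute value at most \(a\Vert\nabla u\Vert^2\). Therefore \(\Vert\nabla^2u\Vert^2\leq\var(h)+(a-1)\Vert\nabla u\Vert^2\), and Lemma \ref{lem:martingale} gives the first claim.

Now let \(h\) be linear and non-constant, with \(\bar h=h-\E(h)\), and put \(m_k=\E(\bar hH^k\bar h)\). Applying \eqref{eqn:bochner} to \(h\) itself, for which \(\Vert\nabla^2h\Vert=0\), shows that \(m_2\leq(1+a)m_1\). The sequence \((m_k)\) is log-convex by Cauchy-Schwarz, so \(m_0/m_{-1}\leq m_2/m_1\leq1+a\). That is, \(\var(h)\leq(1+a)\sigma_{\BD}^2(h)/2\). Substituting this into the first claim proves the second.
\end{proof}

\subsection{Proof of Proposition \ref{pro:gap}}\label{app:gap}

We bound the gradient that remains after one window by the variance lost during it. This parallels the detectability lemma for products of projections \citep{anshu2016}. In place of locality we use a commutation relation, of a kind familiar for birth-death processes \citep{chafai2013}.

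\begin{proof}
By density we may take \(F\) bounded. Write \(x+(i,r)\) for the state \(x\) with an extra point of component \(i\) and remaining lifetime \(r\), and let \(D_{i,r}F(x)=F(x+[i,r])-F(x)\) where \(\lambda_i>0\). For a vector \(\varphi\) of functions of the state, set \(\Vert\varphi\Vert^2=\sum_i\E_\mu(\lambda_i\varphi_i^2)\). Let \(D_rF=(D_{i,r}F)_i\).

We first show that
\begin{equation}\label{eqn:poincare}
\min(\gamma,1)\var_\mu(F)\leq\int_0^1\Vert D_rF\Vert^2\dd r\,.
\end{equation}
Let \(\bar F=\E_\mu(F\mid Y)\) and \(\bar DF=\int_0^1D_rF\dd r\). As \(\nabla\bar F=\E_\mu(\bar DF\mid Y)\), we have \(\gamma\var(\bar F)\leq\Vert\bar DF\Vert^2\). The Efron-Stein inequality for the independent lifetimes, followed by \eqref{eqn:shift}, gives
\begin{equation*}
\E\var_\mu(F\mid Y)\leq\int_0^1\Vert D_rF-\bar DF\Vert^2\dd r\,.
\end{equation*}
Adding the two bounds proves \eqref{eqn:poincare}.

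Let \(V_t=P_{1-t}F\) and \(\omega_{j,t}=D_{j,1}V_t\) for \(t\in[0,1]\). Conditioning on the next arrival shows that, along a path without arrivals, \(t\mapsto V_t(X[t])\) is absolutely continuous with derivative \(-\sum_j\lambda_j\omega_{j,t}\). Along any path with counts in \(R\), we therefore have
\begin{equation}\label{eqn:pathwise}
V_r(X[r])-V_0(X[0])=\sum_j\int_0^r\omega_{j,t}(X[t-])\bigl(\mathrm{d}N_j-\lambda_j(S[t])\dd t\bigr)\,.
\end{equation}
For the equilibrium sampler and \(r=1\), the martingale isometry gives
\begin{equation}\label{eqn:loss}
\var_\mu(F)-\var_\mu(P_1F)=\int_0^1\Vert\omega_t\Vert^2\dd t\,.
\end{equation}

Now start the sampler from \(x+(i,r)\). Until the extra point departs at time \(r\), the other points follow the plain sampler for \(f(\,\cdot\,+e_i)\), which has rates \(\lambda_j(\,\cdot\,+e_i)\). Denote its transition operator by \(P_t^{(i)}\). Taking expectations in \eqref{eqn:pathwise} along the path of these other points yields
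\begin{equation*}
D_{i,r}P_1F=\int_0^rP_t^{(i)}\psi_{i,t}\dd t\,,\qquad\psi_{i,t}=\sum_j(\nabla_i\lambda_j)\,\omega_{j,t}\,.
\end{equation*}
The measure \(\lambda_i\mu\) is proportional to the equilibrium law for \(f(\,\cdot\,+e_i)\), so \(P_t^{(i)}\) is a contraction on \(L^2(\lambda_i\mu)\). Moreover, \(\lambda_i^{1/2}\psi_{i,t}=\sum_jA_{ij}\lambda_j^{1/2}\omega_{j,t}\), so \(\Vert\psi_t\Vert\leq a\Vert\omega_t\Vert\). The Minkowski and Cauchy-Schwarz inequalities give
\begin{equation*}
\Vert D_rP_1F\Vert^2\leq a^2r\int_0^1\Vert\omega_t\Vert^2\dd t\,.
\end{equation*}
Integrating over \(r\), and applying \eqref{eqn:poincare} to \(P_1F\) and then \eqref{eqn:loss}, we conclude that
\begin{equation*}
\min(\gamma,1)\var_\mu(P_1F)\leq\tfrac12a^2\bigl(\var_\mu[F]-\var_\mu[P_1F]\bigr)\,.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Proposition \ref{pro:entropy}}\label{app:entropy}

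The idea is that one window erases a random set of components without reading them, as in the update-support method of \cite{lubetzky2013}.

\begin{proof}
Let \(X\sim\mu\), and let \(X_i\) be its part on component \(i\). We first check that \(\mu\) inherits approximate tensorization. Take \(F\geq0\) with finite entropy and put \(\bar F=\E(F\mid Y)\). Given \(Y\), the \(X_i\) are independent, and the law of \(X_i\) depends on \(Y_i\) alone. The chain rule and tensorization for product measures give
\begin{equation*}
\Ent(F)\leq C\sum_i\E\Ent(\bar F\mid Y_{-i})+\sum_i\E\Ent(F\mid X_{-i},Y_i)\leq C\sum_i\E\Ent(F\mid X_{-i})\,.
\end{equation*}
For the second inequality, convexity of \(\Ent\) bounds \(\E\Ent(\bar F\mid Y_{-i})\) by \(\E\Ent(\E[F\mid X_{-i},Y_i]\mid X_{-i})\), after which the chain rule applies again.

Let \(I\) be a random set containing each component independently with probability \(\theta\). Write \(F_I=\E(F\mid X_{I^c})\), and let \(\phi(\theta)\) be the average of \(\Ent(F_I)\) over \(I\). Differentiating this polynomial gives
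\begin{equation*}
-(1-\theta)\phi'(\theta)=\E_I\sum_{i\notin I}\bigl(\Ent[F_I]-\Ent[F_{I\cup\{i\}}]\bigr)\geq\E_I\sum_i\E\Ent(F_I\mid X_{-i})\geq\frac{\phi(\theta)}C\,.
\end{equation*}
The first inequality holds because \(F_{I\cup\{i\}}\) is a conditional expectation of \(\E(F_I\mid X_{-i})\), and the terms with \(i\in I\) vanish. Thus \(\phi(p)\leq(1-p)^{1/C}\Ent(F)\leq e^{-p/C}\Ent(F)\).

Next, simulate one window by thinning independent Poisson clocks of rate \(\Lambda\), one for each component. Call a component quiet if its clock does not ring, which has probability \(e^{-\Lambda}\). Let \(\mathcal{N}_i\) consist of \(i\) and its neighbours, and let \(I_0\) be the set of \(i\) for which all of \(\mathcal{N}_i\) is quiet. No thinning decision reads a component of \(I_0\), and every initial point has departed by time \(1\). Given the clocks and thinning variables, \(X(1)\) is therefore a function of the initial state outside \(I_0\).

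We can couple \(I_0\) to contain a set \(I\) as above with \(\theta=p\). Take independent Bernoulli variables \(\chi_{ij}\), for \(j\in\mathcal{N}_i\), with mean \(e^{-\Lambda}/(\Delta+1)\). The variables \(\max_i\chi_{ij}\) are independent over \(j\) and have means at most \(e^{-\Lambda}\), so we may arrange that \(j\) is quiet whenever \(\max_i\chi_{ij}=1\). The events \(\{\chi_{ij}=1\text{ for all }j\in\mathcal{N}_i\}\) are independent over \(i\), have probabilities at least \(p\), and imply \(i\in I_0\). Thinning them independently produces \(I\).

We may assume that \(\nu\) has a density \(F\) with respect to \(\mu\) of finite entropy. Run the same clocks from \(\nu\) and from \(\mu\). Joint convexity of relative entropy and the data-processing inequality give
\begin{equation*}
D_{\mathrm{KL}}(\nu P_1\;\Vert\;\mu P_1)\leq\phi(p)\leq e^{-p/C}D_{\mathrm{KL}}(\nu\;\Vert\;\mu)\,,
\end{equation*}
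and \(\mu P_1=\mu\). Finally, \(f(y)\leq f(0)\Lambda^{\sum_iy_i}\), so the empty window has relative entropy \(-\log\pi(0)\leq\Lambda d\). Pinsker's inequality completes the proof.
\end{proof}

\end{document}
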